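# The Price of Learning the Noise: Heteroscedastic Gaussian Processes Can Exponentiate the Random Feature Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random features make heteroscedastic Gaussian processes (HGPs) scalable, and their error can be bounded when an oracle supplies the noise variance. In practice the variance is re-estimated from the residuals, so the approximation error is treated as noise and fed back into the fit. We ask how much this feedback can amplify the error. Consider $m$ random frequencies, and suppose that the oracle fit has root-mean-squared error $\varepsilon$, in units of the spread of the demonstrations. For densely sampled trajectories and $m^{-1}\le\varepsilon\le1$, we prove that the uniform error never exceeds $\exp(O((m\varepsilon)^{2/3}))$, for any number of iterations. This is sharp for $m^{-1}\lesssim\varepsilon\lesssim m^{-1/4}$. In particular, an oracle error of $m^{-1/2}$ can become $\exp(\Theta(m^{1/3}))$. The lower bound comes from an asymptotically exact law for motions that approach a goal exponentially: a maximal oracle error of $z$ standard deviations becomes at least $(e^{(1-o(1))z^2}-1)^{1/2}$ standard deviations. The law holds at every limit point of the iteration and at the global optimum of the penalized likelihood, while the exact HGP recovers the same motions. Tempering the learned variance makes the amplification polynomial.

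**Keywords:** Gaussian process regression, random features, noise estimation, motion primitives.

## 1 Introduction

An HGP motion primitive summarizes several demonstrations by a reference trajectory and a time-dependent variance. Caldarelli et al. [1] accelerate this model with random features (RFs) and distinguish two settings. In the *oracle setup* the noise variance is given, and they bound the effect of the features on the posterior by $O(m^{-1/2})$. In the *heuristic setup* the variance is learned by an iteration adapted from Kersting et al. [2], which alternates between fitting the trajectory and measuring its mean-squared error (MSE) against the demonstrations. They study this second setup experimentally.

The two setups treat the approximation error differently. Where the features fit poorly, the heuristic setup infers a large variance, discounts the data, and fits them worse. One might hope that this loop costs a constant factor, at least when the oracle error is far below the spread of the demonstrations. We show that it can cost an exponential factor, and we determine the exponent.

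**Contributions** We study the iteration with fixed kernel hyperparameters and with the MSE as the noise profile.

- We give a finite-sample guarantee that is uniform in time and in the number of iterations (Theorem 4.3).
- We prove an exponentiation law, with its sharp constant, for exponential reaching motions (Theorem 4.4). It shows that the guarantee has the optimal exponent (Corollary 4.5).
- We show that the lower bound persists when a second GP models the MSE, and that tempering removes the exponential (Section 5).

## 2 Related Work

**Random features** RFs were introduced by Rahimi and Recht [3]. The guarantees of Rudi and Rosasco [4], Avron et al. [5] and Caldarelli et al. [1] concern least squares with prescribed weights. They do not cover weights generated by the approximate model's own residuals.

**Learned noise** For a correctly specified linear mean, estimated weights can perform asymptotically as well as the true ones [6]. The closest work to ours is that of Seitzer et al. [7]. They identified the self-reinforcing neglect of poorly fitted data in heteroscedastic neural networks, demonstrated it empirically, and proposed the tempering that we analyze in Section 5.2. Stirn et al. [8] avoid the feedback by making the training of the mean independent of the variance. Wong-Toi et al. [9] derive a continuum model and explore its phases numerically. The mechanism is therefore known. To our knowledge, matching bounds on its size are new, as is the exponentiation law.

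**Approximation under robust losses** The iteration descends a Cauchy loss. Wen et al. [10] compare the Cauchy and squared risks when the scale of the loss dominates an a priori uniform bound on the fit. Here the uniform size of the fit is the unknown. Nakatsukasa and Townsend [11] study the related localization of the error of $L^1$ approximants.

Our proofs borrow several ideas. The upper bound uses the link between Remez and Nikolskii inequalities [12], and passes to a grid by counting components of level sets, as in [13]. The lower bound combines a Pohozaev-type identity, obtained by testing a stationarity equation against the generator of a symmetry, with Szegő's method of outer functions [14].

## 3 Background: Learning the Noise of an RF-HGP

**HGP regression** We consider one degree of freedom and $N$ demonstrations aligned on the times $t_i=i/n$, $1\le i\le n$. Let $f(t_i)$ and $s(t_i)^2$ be their empirical mean and variance, both normalized by $N$. Let $\nu_n$ be the uniform probability measure on the grid, and put $\lambda=1/(Nn)$. For a zero-mean prior with reproducing kernel Hilbert space $\mathcal H$ and a noise profile $r>0$, the posterior mean is

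$$T[r]=\arg\min_{\mu\in\mathcal H}\ \int\frac{(f-\mu)^2}{r}\,d\nu_n+\lambda\|\mu\|_{\mathcal H}^2.\tag{1}$$

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$ with Lebesgue measure.

**Random features** Frequencies $\omega_1,\dots,\omega_m$ are drawn from the spectral density of the kernel. With paired sine and cosine features, the approximate kernel is proportional to $\sum_j\cos(\omega_j(t-t'))$, and $\mathcal H$ is the space

$$V=\operatorname{span}\{\cos\omega_jt,\ \sin\omega_jt:\ 1\le j\le m\}.$$

The random-phase features $\cos(\omega_jt+b_j)$ used in [1] span a subspace of $V$.

**The two setups** The oracle fit is $\mu^{\rm or}=T[s^2]$. The heuristic setup starts from a constant noise level $\sigma_0^2$ and iterates

$$\mu^0=T[\sigma_0^2],\qquad \mu^{j+1}=T[r_{\mu^j}],\qquad r_\mu:=s^2+(f-\mu)^2.\tag{2}$$

Here $r_\mu$ is exactly the MSE between $\mu$ and the demonstrations. The workflow of [1] also passes this profile through a second GP, which we restore in Section 5.1.

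The iteration never increases

$$J_n(\mu)=\int\log\Big(1+\frac{(f-\mu)^2}{s^2}\Big)d\nu_n+\lambda\|\mu\|_{\mathcal H}^2.\tag{3}$$

Up to an affine change, $J_n$ is the penalized negative log-likelihood minimized over the noise profile. We call a fixed point $\mu$ of (2) **admissible** if $J_n(\mu)\le J_n(\mu^0)$. All limit points of the iteration and all global minimizers of $J_n$ are admissible (Appendix A).

## 4 Quantification of the Error Amplification

### 4.1 Assumptions

**Assumption 4.1.** The numbers $|\omega_j|$ are distinct and nonzero, and $\frac1m\sum_j\omega_j^2\le\Omega^2$.

**Assumption 4.2.** The values $s(t_i)$ and $\sigma_0$ lie in an interval $[s_-,s_+]$ with $s_->0$.

For the radial basis function (RBF) kernel with lengthscale $l$, Assumption 4.1 holds with $\Omega^2=2/l^2$ and probability at least $1-e^{-m/7}$. For any spectral density with a finite second moment, it holds with $\Omega^2=\mathbb E\omega^2/\delta$ and probability at least $1-\delta$. Our results are deterministic on this event.

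Throughout, both assumptions are in force and $m\ge m_0(\Omega)$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\Omega$.

### 4.2 Upper and Lower Bounds

We measure the oracle's misfit by its objective value,

$$\varepsilon_n^2=\int\frac{(f-\mu^{\rm or})^2}{s^2}\,d\nu_n+\lambda\|\mu^{\rm or}\|_{\mathcal H}^2.$$

For continuous $f$ and constant $s$, the limit of $s\varepsilon_n$ as $n\to\infty$ is the $L^2$ distance from $f$ to the feature space. This is the oracle's limiting root-mean-squared error (RMSE).

**Theorem 4.3.** *Use paired or random-phase features, and let $n\ge1152\,m^3$. Put $x=m\varepsilon_ns_+/s_-$ and assume $x\le m$. Every iterate $\mu$ of (2), and every admissible $\mu$, satisfies*

$$\log\Big(1+\frac{\|\mu-\mu^{\rm or}\|_\infty^2}{s_+^2}\Big)\le C\min\{x^2,\ x^{2/3}\}.$$

For $x\le1$, learning the noise thus moves the trajectory by $O(s_+x)$. For larger $x$ the bound allows exponential growth. This growth occurs for the simplest reaching motion, $f'=-Mf$.

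Let $\mathcal P_K$ denote the polynomials of degree less than $K$, with $\mathcal P_0=\{0\}$.

**Theorem 4.4.** *Use paired features, and let the spread be a constant $s=\sigma_0$. Let $M\ge m$ and $z\ge1$ satisfy $\vartheta:=z^4M/m^2\le c$. Let $f(t)=Ae^{-Mt}$, where $A>0$ is determined by*

$$\operatorname{dist}_{L^2}(f,\mathcal P_{2m})=sz/\sqrt{2M}.$$

*Then the following hold for all sufficiently large $n$.*

*(a) The oracle fit satisfies*

$$\frac{\|f-\mu^{\rm or}\|_2}{s}=\frac{z}{\sqrt{2M}}\Big(1+O\Big(\frac1m\Big)\Big),\qquad \frac{\|f-\mu^{\rm or}\|_\infty}{s}=z\Big(1+O\Big(\frac{m^2}{M^2}+\frac1{\sqrt M}\Big)\Big).$$

*(b) Every admissible $\mu$ satisfies*

$$\log\frac{r_\mu(0)}{r_\mu(1)}=z^2\big(1+O(\vartheta^{1/6})\big),\qquad\text{and hence}\qquad \frac{|f(0)-\mu(0)|^2}{s^2}\ge e^{(1-C\vartheta^{1/6})z^2}-1.$$

The motion does not depend on the sampled frequencies, and the two demonstrations $f\pm s$ realize it. The iteration even starts at the oracle fit. For example, take $M=m^{3/2}$ and $z=3$, and let $m\to\infty$. The oracle's largest error tends to 3 standard deviations, while the error after noise learning is eventually at least 90. The learned variance differs between the two ends by a factor tending to $e^9$, although the true variance is constant.

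The amplitude $A$ can be very large, but the proof uses only the coset $f+V$. The conclusions therefore also hold after subtracting from $f$ its $L^2$ projection on $V$. That motion has amplitude $O(sz)$, so for large $z$ the learned trajectory leaves the range of the demonstrations by an exponential factor.

**Corollary 4.5.** *Use paired features. For every $x$ with $C\le x\le cm^{3/4}$, there is a motion with constant spread $s=\sigma_0$ such that, for all large $n$, the oracle RMSE is $(1+O(1/m))\,sx/m$, while every admissible $\mu$ satisfies*

$$s\,e^{cx^{2/3}}\le\|f-\mu\|_\infty\le s\,e^{Cx^{2/3}},\qquad \|f-\mu\|_2\ge\frac sm\,e^{cx^{2/3}}.$$

Taking $x=\sqrt m$, an oracle RMSE of about $s/\sqrt m$ becomes an RMSE of $s\exp(\Theta(m^{1/3}))$.

## 5 Variants of the Workflow

### 5.1 Exact GPs for the Trajectory or the Noise

The errors above are measured against $f$, whereas [1] measures them against the exact HGP. In our examples the two agree in the limit. By an *exponential sum* we mean a real-valued finite linear combination of functions $e^{\alpha t}$, $\alpha\in\mathbb C$.

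**Proposition 5.1.** *Let $f$ be an exponential sum, let $s=\sigma_0$ be constant, and use the exact RBF kernel in (1). Then $\sup_{j\ge0}\|f-\mu^j\|_\infty\to0$ as $n\to\infty$.*

The error in Theorem 4.4 therefore needs both the features and the learned noise. Modeling the noise by a second GP does not remove it.

**Corollary 5.2.** *In the setting of Theorem 4.4, replace each $r_{\mu^j}$ in (2) by the posterior mean of an exact homoscedastic RBF GP, with fixed hyperparameters, trained on the values $r_{\mu^j}(t_i)$. For every sufficiently large $j$, conclusion (b) holds for $\mu=\mu^j$ and all $n\ge n_0(j)$.*

### 5.2 Tempered Noise

Following Seitzer et al. [7], fix $\beta\in[0,1]$ and use the profile $s^{2\beta}r_\mu^{1-\beta}$ in (2). In (3), and in the definition of admissibility, replace $\log(1+y)$ by

$$\ell_\beta(y)=\int_0^y(1+v)^{\beta-1}dv.$$

Thus $\ell_0(y)=\log(1+y)$, and $\ell_\beta(y)=((1+y)^\beta-1)/\beta$ for $\beta>0$.

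**Theorem 5.3.** *Under the hypotheses of Theorem 4.3, the tempered iterates and admissible fits satisfy*

$$\ell_\beta\big(\|\mu-\mu^{\rm or}\|_\infty^2/s_+^2\big)\le Cx^2.$$

*Under those of Theorem 4.4, for all large $n$, the residual $u=(f-\mu)/s$ of every admissible fit satisfies*

$$\ell_\beta(u(0)^2)-\ell_\beta(u(1)^2)=z^2\big(1+O(\vartheta^{1/6})\big).$$

For $\beta>0$, the deviation from the oracle is at most $s_+(1+C\beta x^2)^{1/(2\beta)}$, which grows polynomially in $x$.

## 6 Limitations

Our results are worst-case statements with fixed hyperparameters, and we report no experiments. The lower bounds use paired features and a number of samples that makes the prior negligible. We do not quantify this number, and it may be very large, so we make no claim about the data sets of [1]. A noise model of limited resolution may damp the effect, and Theorem 4.3 concerns the unsmoothed iteration (2). Sharpness is proved for $x\lesssim m^{3/4}$; the remaining range up to $x=m$ is open.

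## 7 Conclusion

A small RF error under known noise does not imply a small error under learned noise. An oracle misfit of order $1/m$ keeps the learned trajectory within a bounded number of standard deviations of the oracle. Beyond that scale, the worst-case deviation grows as $\exp(\Theta((m\varepsilon)^{2/3}))$. Better optimization cannot help, since the global optimum has the same defect, but any fixed amount of tempering makes the growth polynomial.

## A The Iteration Revisited

We treat all $\beta\in[0,1]$ together and write $\ell=\ell_\beta$. This function is increasing and concave, with $\ell(0)=0$. For $y\ge0$ and real $v,w$,

$$\frac y{1+y}\le y\ell'(y)\le\ell(y),\qquad \log(1+y)\le\ell(y)\le y,\qquad \ell((v+w)^2)\le2\ell(v^2)+2\ell(w^2).\tag{4}$$

**Descent** We use the standard majorization argument for reweighted least squares. Replace $\ell$ in $J_n$ by its tangent at $(f-\mu^j)^2/s^2$. The result is a strictly convex quadratic that majorizes $J_n$, agrees with it at $\mu^j$, and is minimized at $\mu^{j+1}$. Hence $J_n(\mu^{j+1})\le J_n(\mu^j)$, with equality only at a fixed point. In particular, global minimizers are admissible.

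With RFs, the iterates are bounded in a finite-dimensional space and the update is continuous. At a limit point and at its image, $J_n$ equals $\lim_jJ_n(\mu^j)$. Every limit point is therefore admissible.

**The initial value** Using the optimality of $\mu^0$ in the second inequality,

$$J_n(\mu^0)\le\frac{\sigma_0^2}{s_-^2}\Big[\int\frac{(f-\mu^0)^2}{\sigma_0^2}d\nu_n+\lambda\|\mu^0\|_{\mathcal H}^2\Big]\le\frac{\sigma_0^2}{s_-^2}\cdot\frac{s_+^2}{\sigma_0^2}\,\varepsilon_n^2=\frac{x^2}{m^2}.\tag{5}$$

Also $J_n(\mu^{\rm or})\le\varepsilon_n^2\le x^2/m^2$.

## B Proofs of the Main Results

Put $k=2m$ and $D=d/dt$. The space $V$ is the kernel of

$$\prod_{j=1}^m(D^2+\omega_j^2)=\sum_{i=0}^m\chi_iD^{k-2i},\qquad \chi_0=1,\quad\chi_i\ge0.$$

In Section B.1 we take this as the definition of $V$, so that frequencies may repeat or vanish. For $1\le\rho\le e$ and $m\ge m_0$,

$$\sum_{i\ge1}\chi_i\Big(\frac{e\rho}k\Big)^{2i}\le\gamma:=\exp\Big(\frac{e^4\Omega^2m}{k^2}\Big)-1\le\min\Big\{\frac Cm,\frac14\Big\}.\tag{6}$$

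The classical facts (C1)–(C4) are stated in Appendix C.

### B.1 Useful Propositions

For an entire function $u$ that is real on $\mathbb R$, let $\hat u_j$ be the Fourier coefficients of $\theta\mapsto u(\sin^2(\theta/2))$. They are real. We use three families of seminorms, with $\rho\ge1$:

$$E_K^{\infty}(u)=\operatorname{dist}_{L^\infty}(u,\mathcal P_K),\quad E_K^{L^2}(u)=\operatorname{dist}_{L^2}(u,\mathcal P_K),\quad E_K^{(\rho)}(u)=\Big(\sum_{j\ge K}\rho^{2(j-K)}\hat u_j^2\Big)^{1/2}.$$

Each vanishes on $\mathcal P_K$ and satisfies

$$E_K(u)\le E_{K-1}(u')/K\qquad(K\ge1).\tag{7}$$

For the first two, it suffices to show $E_K(u)\le\|u'\|/K$ and then subtract a polynomial from $u$. In $L^\infty$ this is (C1). In $L^2$, the Legendre differential equation gives $K(K+1)E_K(u)^2\le\int_0^1t(1-t)u'^2\,dt$. For the third family, use $4j\hat u_j=\widehat{u'}_{j+1}-\widehat{u'}_{j-1}$.

**Proposition B.1.** *Let $f=Ae^{-Mt}$, where $A=0$ is allowed, and put $\kappa=\prod_j(1+\omega_j^2/M^2)$. For $u\in f+V$, $K\ge k$, and each of the three families,*

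$$E_K(u-\kappa f)\le\sum_{i=1}^m\chi_i(e/k)^{2i}E_{K-2i}(u).$$

*Proof.* Let $u_i$ be a $2i$-fold antiderivative of $u$. Then

$$D^k\Big(u+\sum_{i\ge1}\chi_iu_i\Big)=\prod_j(D^2+\omega_j^2)u=\kappa D^kf.$$

Thus $u-\kappa f+\sum_{i\ge1}\chi_iu_i\in\mathcal P_k$. Apply (7) $2i$ times to $u_i$, and use $K!/(K-2i)!\ge(K/e)^{2i}$. ∎

**Proposition B.2.** *Let $\nu$ be Lebesgue measure on $[0,1]$, or $\nu_n$ with $n\ge1152m^3$. If $p\in V$ and $\int\ell(p^2)d\nu\le L$, then $\ell(\|p\|_\infty^2)\le Cm^2L$. If $\beta=0$ and $L\le4$, then also*

$$\log(1+\|p\|_\infty^2)\le C(m^2L)^{1/3}.$$

*Proof.* Let $Z=\|p\|_\infty>0$. We have $E_K^\infty(p)\le e^{k-K}Z$ for every $K\ge0$. This is trivial for $K\le k$, and follows inductively for larger $K$ from Proposition B.1 and (6) with $\rho=e$. Choose $\tilde p\in\mathcal P_{4m}$ with $\|p-\tilde p\|_\infty\le e^{-2m}Z$.

Let $1\le\tau\le m$. By (C2), the set where $|\tilde p|>e^{-\tau}\|\tilde p\|_\infty$ has Lebesgue measure at least $\tau^2/(144m^2)$. It consists of at most $4m$ intervals, so passing to $\nu_n$ loses at most $4m/n\le1/(288m^2)$. On this set $|p|\ge e^{-\tau}Z/2$. Therefore

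$$L\ge\frac{\tau^2}{288m^2}\,\ell\big(e^{-2\tau}Z^2/4\big).\tag{8}$$

Taking $\tau=1$ and using concavity proves the first claim.

Now let $\beta=0$ and $H=\log(1+Z^2)$. If $H\le8$, then $H^3\le64H\le Cm^2L$. Otherwise take $\tau=\min\{H/4,m\}$. The last factor of (8) is at least $H-2\tau-\log4\ge H/4$. Hence either $H^3\le Cm^2L$, or $H\le CL\le C(m^2L)^{1/3}$. ∎

The case $\beta=1$ gives

$$\|p\|_\infty\le Cm\|p\|_2.\tag{9}$$

Adding $m$ zero frequencies shows that (9) also holds on $V+\mathcal P_k$.

### B.2 Proof of Theorem 4.3 (Deviation from the Oracle)

Put $p=(\mu-\mu^{\rm or})/s_+\in V$. By (4), descent and (5),

$$\int\ell(p^2)d\nu_n\le2J_n(\mu)+2J_n(\mu^{\rm or})\le4x^2/m^2\le4.$$

Proposition B.2 proves Theorem 4.3 and the first part of Theorem 5.3. ∎

### B.3 Proof of Theorem 4.4 (Exponentiation Law)

We measure functions in units of $s$, so $s=1$. This only rescales $\lambda$. We first prove three lemmas in continuous time.

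Let $\Pi_V$ and $\Pi$ be the $L^2$ projections on $V$ and $\mathcal P_k$. Put

$$g=f-\Pi_Vf,\quad g_0=f-\Pi f,\quad\varepsilon=\|g\|_2,\quad\varepsilon_0=\|g_0\|_2=\frac z{\sqrt{2M}},\quad b=\frac M2.$$

The hypotheses give $1/m\le M/m^2\le\vartheta$, as well as $1\le\kappa\le1+C/m$ and $\varepsilon_0^2\le\sqrt{\vartheta/m}$.

**Lemma B.3.** *We have $\varepsilon=(1+O(1/m))\varepsilon_0<1$, and*

$$\|g\|_\infty=z\big(1+O(m^2/M^2+M^{-1/2})\big),\qquad \varepsilon_0^2\le\tfrac\pi2\big(Ae^{-b}I_k(b)\big)^2.$$

*Proof.* Proposition B.1 with $A=0$ gives $\|(I-\Pi)v\|_2\le\gamma\|v\|_2$ on $V$. Since $\dim V=\dim\mathcal P_k$, it follows that $\|\Pi_V-\Pi\|\le\gamma$, and so $\|\Pi g\|_2\le\gamma\varepsilon$. The same proposition applied to $g$ gives $\|(I-\Pi)g-\kappa g_0\|_2\le\gamma\varepsilon$.

Hence $\|g-\kappa g_0\|_2\le2\gamma\varepsilon$. This proves the estimate for $\varepsilon$ and shows that $\|g-g_0\|_2\le C\varepsilon_0/m$. Because $g-g_0\in V+\mathcal P_k$, inequality (9) yields $\|g-g_0\|_\infty\le C\varepsilon_0$.

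By (C4), $g_0=Ae^{-b}\sum_{j\ge k}(2j+1)\mathsf i_jP_j(1-2t)$. The coefficients are positive, so $|g_0|$ is largest at $0$. The recurrence in (C4) makes both of the following sums telescope:

$$\|g_0\|_\infty=Ae^{-b}\,b(\mathsf i_{k-1}+\mathsf i_k),\qquad\varepsilon_0^2=A^2e^{-2b}\,b\,\mathsf i_{k-1}\mathsf i_k.$$

Write $\mathsf i_k/\mathsf i_{k-1}=e^{-\tau}$. Then $\|g_0\|_\infty=z\cosh(\tau/2)$, and $0\le\tau\le5m/M$ by (C3). Finally, (C3) also gives $b\,\mathsf i_{k-1}\mathsf i_k=\frac\pi2I_{k-1/2}(b)I_{k+1/2}(b)\le\frac\pi2I_k(b)^2$. ∎

**Lemma B.4.** *Suppose that $u\in f+V$ is stationary, meaning that $\int_0^1\ell'(u^2)uv\,dt=0$ for all $v\in V$. Then*

$$\ell(u(0)^2)-\ell(u(1)^2)=2M\int_0^1u^2\ell'(u^2)\,dt.$$

*Proof.* The space $V$ is closed under differentiation and $f'+Mf=0$. We may therefore take $v=u'+Mu$. Integrate $2\ell'(u^2)uu'=(\ell(u^2))'$. ∎

For the oracle, this identity reads $g(0)^2-g(1)^2=2M\varepsilon^2$. For learned noise, logarithms appear on its left side. The next lemma, which is the main step, shows that its right side barely changes.

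**Lemma B.5.** *If $u\in f+V$ and $\int_0^1\log(1+u^2)dt\le\varepsilon^2$, then*

$$Q:=\int_0^1\frac{u^2}{1+u^2}\,dt\ge(1-C\vartheta^{1/6})\,\varepsilon^2.$$

*Proof.* Put

$$a=\operatorname{arsinh}(k/b),\qquad q=e^{-a},\qquad\rho=e^{a/3}.$$

Since $k/b\le4$, we have $a\asymp m/M$, $\rho\le e$, and

$$\frac1{m\sqrt a}+\frac1{ma}+\frac1{ba^2}\le C\vartheta.\tag{10}$$

Let $U(\zeta)=\sum_{j\in\mathbb Z}\hat u_j\zeta^j=u((2-\zeta-\zeta^{-1})/4)$. We write $\oint$ for the average over $\zeta=e^{i\theta}$, $|\theta|\le\pi$, and $\|\cdot\|_{(R)}$ for the root-mean-square on the circle $|\zeta|=R$.

*Step 1: the weight as an outer function.* By (4), the function $u-g\in V$ satisfies $\int\log(1+(u-g)^2)\le4\varepsilon^2$. Proposition B.2 and Lemma B.3 give

$$\|\log(1+u^2)\|_\infty\le C(m\varepsilon)^{2/3}+Cz^2\le H:=C'z^2\vartheta^{-1/3},$$

where we take $C'\ge1$. Split the circle according to whether $|\sin\theta|\le\varepsilon/\sqrt H$. Use the bound $H$ on the first part, and $|dt|=\frac12|\sin\theta|\,d\theta$ on the second. This gives

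$$\oint\log(1+U^2)\le C\varepsilon\sqrt H\le Cz^2M^{-1/2}\vartheta^{-1/6}\le Ca\vartheta^{1/3}.$$

Let $w$ be the outer function with $|w|^2=1/(1+U^2)$ on the unit circle and $w(0)>0$. It is analytic and zero-free on the closed disk, has real Taylor coefficients, and satisfies $|w|\le1$ there. The Poisson kernel at any point of $|\zeta|\le1/\rho$ is at most $C/a$. Therefore

$$|w(\zeta)|\ge e^{-C\vartheta^{1/3}}\quad(|\zeta|\le1/\rho),\qquad\text{and in particular}\quad w(q)\ge1-C\vartheta^{1/3}.\tag{11}$$

Set $\phi=(1-\zeta^2)^{1/2}w$. Then $|\phi|\le\sqrt2$, and a change of variables gives

$$Q=\frac\pi4\oint U^2|\phi|^2.\tag{12}$$

*Step 2: the features barely affect the high coefficients.* By (C4), the Fourier coefficients of $\kappa f$ are $B_j=\kappa Ae^{-b}I_j(b)$. Lemma B.3 shows that

$$Q\le\varepsilon^2\le(1+C/m)\tfrac\pi2B_k^2.\tag{13}$$

Split $F=\zeta^{-k}U$ into its negative powers $F_-$ and its nonnegative powers $F_+$. Write $F_+=B+Y$, where $B(\zeta)=\sum_{i\ge0}B_{k+i}\zeta^i$.

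We have $\|Y\|_{(\rho)}=E_k^{(\rho)}(u-\kappa f)$ and $E_{k-2i}^{(\rho)}(u)\le\rho^{2i}\|F\|_{(\rho)}$. Proposition B.1 and (6) thus give

$$\|Y\|_{(\rho)}\le\gamma\|F\|_{(\rho)}.$$

The function $F_-(\zeta)\phi(1/\zeta)$ is bounded and analytic outside the unit disk, so its norm on $|\zeta|=\rho$ is at most its norm on $|\zeta|=1$. By (11), $|\phi(1/\zeta)|\ge c\sqrt a$ when $|\zeta|=\rho$. Using (12) and (13),

$$c\sqrt a\,\|F_-\|_{(\rho)}\le\|U\phi\|_{(1)}+\sqrt2\|F_+\|_{(1)}\le CB_k+\sqrt2\|F_+\|_{(\rho)}.$$

By (C3), $B_{k+i}\le B_kq^i$, and hence $\|F_+\|_{(\rho)}\le CB_k/\sqrt a+\|Y\|_{(\rho)}$. Combining these bounds,

$$\|Y\|_{(\rho)}\le\frac C{m\sqrt a}\Big(\frac{B_k}{\sqrt a}+\|Y\|_{(\rho)}\Big).$$

All these norms are finite because $u$ is entire. For small $\vartheta$, (10) lets us absorb the last term, and we obtain

$$\|Y\|_{(1)}\le\|Y\|_{(\rho)}\le C\vartheta B_k.\tag{14}$$

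*Step 3: the high coefficients evaluate the weight at $q$.* By (C3), the ratio $B_{k+i}/B_{k+i-1}$ lies in $[qe^{-i/b},q]$ for $i\ge1$. On the unit circle it follows that

$$|(1-q\zeta)B(\zeta)-B_k|\le\frac{B_k}b\sum_{i\ge1}iq^i\le C\vartheta B_k.\tag{15}$$

Let $S(\zeta)=\sqrt{1-q^2}/(1-q\zeta)$. Then $|S|^2$ is the Poisson kernel at $q$, and $|S|^2\le Ca/(a^2+\theta^2)$. Define

$$\Lambda=\oint F\,\overline{\phi S}=\oint(B+Y)\,\overline{\phi S}.$$

The equality holds because $\phi S$ is bounded and analytic in the disk. The number $\Lambda$ is real because all coefficients are real.

If $B+Y$ is replaced by $B_k/(1-q\zeta)$, Cauchy's formula gives the value $B_k\phi(q)S(q)=B_kw(q)$. By (14) and (15), the error of this replacement is at most

$$C\vartheta B_k\Big(1+a^{-1/2}\oint|S|^2|\phi|\Big)\le C\vartheta B_k\Big(1+a^{-1/2}\int_0^\infty\frac{a\sqrt\theta}{a^2+\theta^2}\,d\theta\Big)\le C\vartheta B_k.$$

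Together with (11), this proves

$$\Lambda\ge(1-C\vartheta^{1/3})B_k.\tag{16}$$

*Step 4: the sharp constant.* Let $X=\zeta^kS\phi/|\phi|$, so that $\oint|X|^2=1$. Since $U$ and $\Lambda$ are real, $\Lambda=\oint U|\phi|\operatorname{Re}X$. By Cauchy–Schwarz and (12),

$$\Lambda^2\le\frac{2Q}\pi\Big(1+\Big|\oint X^2\Big|\Big).\tag{17}$$

Now $X^2=\zeta^{2k}G\,(w/|w|)^2$, where $G=S^2(1-\zeta^2)/|1-\zeta^2|$. The function $S^2$ has supremum and total variation $O(1/a)$ on the circle. The other factor of $G$ equals $-i\zeta\operatorname{sgn}(\sin\theta)$. Thus $G$ has total variation $O(1/a)$, and

$$\Big|\oint\zeta^{2k}G\Big|\le\frac C{ka}\le C\vartheta.$$

Moreover, $|(w/|w|)^2-1|\le4|w-1|$. Since $|w|\le1$, Poisson's formula and (11) give

$$\oint|S|^2|w-1|^2\le2-2w(q)\le C\vartheta^{1/3}.$$

Another application of Cauchy–Schwarz yields $|\oint X^2|\le C\vartheta^{1/6}$. Inserting this and (16) into (17) gives $Q\ge(1-C\vartheta^{1/6})\frac\pi2B_k^2$. The lemma follows from (13). ∎

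**Proof of Theorem 4.4** Let $u\in f+V$ be stationary, with $\int_0^1\ell(u^2)\le\varepsilon^2$. By (4) and Lemma B.5,

$$(1-C\vartheta^{1/6})\varepsilon^2\le\int_0^1u^2\ell'(u^2)\,dt\le\varepsilon^2.$$

Lemmas B.3 and B.4 then give

$$\ell(u(0)^2)-\ell(u(1)^2)=z^2\big(1+O(\vartheta^{1/6})\big).\tag{18}$$

We now return to the grid. Fix the frequencies and $f$, and let $n\to\infty$. On bounded subsets of the finite-dimensional space $V$, the penalty and its gradient tend to zero, and the Riemann sums in the objectives and their gradients converge uniformly. The normal equations give $\mu^{\rm or}\to\Pi_Vf$ and $\varepsilon_n\to\varepsilon$. Part (a) follows from Lemma B.3.

Any sequence of admissible fits with $n\to\infty$ is bounded, by Section B.2. The residual of each subsequential limit is stationary, and satisfies $\int\ell(u^2)\le\varepsilon^2$ by (5). It therefore obeys (18). By compactness, (18) holds with a larger constant for all admissible fits once $n$ is large.

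This is the second part of Theorem 5.3. For $\beta=0$ it is the first assertion of (b), and the second follows from $r_\mu(1)\ge s^2$. ∎

### B.4 Proofs of the Remaining Statements

**Proof of Corollary 4.5** Take $M=c_1m^2x^{-4/3}$ and $z^2=2c_1x^{2/3}$. Then $z/\sqrt{2M}=x/m$ and $\vartheta=4c_1^3$. Fix $c_1$ so small that Theorem 4.4 applies with $C\vartheta^{1/6}\le\frac12$. The stated range of $x$ ensures that $z\ge1$ and $M\ge m$.

Theorem 4.4 gives the oracle RMSE, the bound $\|f-\mu^{\rm or}\|_\infty\le Csx^{1/3}$, and the lower bound on $\|f-\mu\|_\infty$. Theorem 4.3 gives the upper bound. Finally, (9) yields

$$\|f-\mu\|_2\ge\frac{\|\mu-\mu^{\rm or}\|_\infty}{Cm}-\frac{2sx}m,$$

which is at least $(s/m)e^{cx^{2/3}}$ for $x\ge C$, after decreasing $c$. ∎

**Proof of Proposition 5.1** Here constants may depend on everything except $n$ and $j$. Up to a common factor, the functions $e^{-t^2/(2l^2)}t^i/(l^i\sqrt{i!})$ form an orthonormal basis of $\mathcal H$ [15].

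Expand $f(t)e^{t^2/(2l^2)}=\sum_ia_it^i$. Cauchy's estimate at radius $\sqrt i$ gives $|a_i|\le C^{i+1}i^{-i/2}$ for $i\ge1$. The truncation $h=e^{-t^2/(2l^2)}\sum_{i\le d}a_it^i$ thus satisfies $\|h\|_{\mathcal H}^2\le C^{d+1}$ and $\|f-h\|_\infty\le C^{d+1}d^{-d/2}$. With $d=\lfloor c\log n\rfloor$ and $c$ small, these are $O(n^{0.1})$ and $O(1/n)$, respectively.

Comparing with $h$ in (1) and using descent gives $J_n(\mu^j)\le Cn^{-0.9}$ for all $j$. Hence $\|\mu^j\|_{\mathcal H}\le Cn^{0.05}$, and $f-\mu^j$ is $Cn^{0.05}$-Lipschitz. If $\|f-\mu^j\|_\infty>\delta$ for a fixed $\delta>0$, the residual would exceed $\delta/2$ on a fraction $c_\delta n^{-0.05}$ of the grid. For large $n$, this contradicts the bound on $J_n$. ∎

**Proof of Corollary 5.2** All profiles $r_\mu$ with $\mu\in V$ lie in one finite-dimensional space of exponential sums. The second GP acts linearly on this space. By the case $j=0$ of Proposition 5.1, it converges there to the identity in the uniform norm.

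By induction on $j$, the smoothed profiles are positive for large $n$, and $\mu^j$ converges to the $j$-th iterate of (2) taken with Lebesgue measure and $\lambda=0$. The descent argument of Appendix A applies to this limiting iteration. Its objective is at most $\varepsilon^2$, so its iterates are bounded by Proposition B.2, and its limit points are stationary. They satisfy (18). After enlarging the constant, so does every sufficiently late iterate, and so does its finite-$n$ counterpart for large $n$. ∎

## C Classical Results

**(C1) Jackson's inequality** [16]. For $u\in C^1[0,1]$ and $K\ge1$,

$$\operatorname{dist}_{L^\infty}(u,\mathcal P_K)\le\frac{\pi}{4K}\|u'\|_\infty.$$

**(C2) Remez's inequality** [17, Section 5.1]. Let $p$ be a polynomial of degree at most $d$, with $|p|\le y$ on a subset of $[0,1]$ of measure at least $1-\delta$, where $\delta\le\frac12$. With $T_d$ the Chebyshev polynomial,

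$$\|p\|_\infty\le y\,T_d\Big(\frac{1+\delta}{1-\delta}\Big)\le y\,e^{3d\sqrt\delta}.$$

**(C3) Bessel inequalities.** For $\alpha\ge0$ and $b>0$, the modified Bessel functions satisfy [18]

$$e^{-\operatorname{arsinh}((\alpha+1)/b)}\le\frac{I_{\alpha+1}(b)}{I_\alpha(b)}\le e^{-\operatorname{arsinh}(\alpha/b)}.$$

Also $I_{k-1/2}(b)I_{k+1/2}(b)\le I_k(b)^2$, by the product formula [19]

$$I_\alpha(b)I_{\alpha'}(b)=\frac2\pi\int_0^{\pi/2}I_{\alpha+\alpha'}(2b\cos\theta)\cos((\alpha-\alpha')\theta)\,d\theta.$$

**(C4) Expansions** [19]. Let $\mathsf i_j=\sqrt{\pi/(2b)}\,I_{j+1/2}(b)$, and let $P_j$ be the Legendre polynomials. Then

$$e^{b\cos\theta}=\sum_{j\in\mathbb Z}I_{|j|}(b)e^{ij\theta}=\sum_{j\ge0}(2j+1)\,\mathsf i_jP_j(\cos\theta),\qquad(2j+1)\,\mathsf i_j=b(\mathsf i_{j-1}-\mathsf i_{j+1}).$$
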